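\documentclass{article}

\usepackage{hyperref}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Keyless Message Authentication from Any Reliable Linear Code on the Binary Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice reaches Bob through a binary symmetric channel with crossover probability $p$ and capacity $C$. An impersonator, who does not see Bob's output, reaches him through one with crossover probability $q$, where $0<p<q\leq 1/2$. We ask how much authentication is available if Alice's error correcting code is already fixed, and we determine the worst case exponent. For every sequence of linear codes of length $n$ and rate $R<C$ with vanishing decoding error, counting the corrected errors lets Bob reduce the probability of false acceptance to $2^{-n(1-R/C)D(p\|q)+o(n)}$. For some such sequences, no receiver obtains a better exponent. If nonlinear codes are allowed, the worst case exponent is positive exactly when $R<h(q)-h(p)$, the bound found by Ostrev. The proof rests on a sharp inequality between R\'enyi and Shannon entropies of a linear code at two noise levels.
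\end{abstract}

\section{Introduction}

A receiver usually wants two assurances about a message: that noise has not altered it, and that it comes from the right sender. The first is provided by an error correcting code. The second, if it is to hold against an adversary with unlimited computing power, is traditionally provided by a tag computed from a secret key \cite{WC}.

An advantage in channel noise can take the place of the key. Ostrev \cite{Ostrev} considers binary symmetric channels from Alice to Bob and from Eve to Bob, with crossover probabilities $p<q$, and constructs a composably secure authenticated channel at every rate below $h(q)-h(p)$. His security argument only counts the words that Bob accepts. As he observes \cite[Section 5.4]{Ostrev}, it therefore applies to codes that were designed for error correction alone.

Higher rates are possible when the code may be designed for the purpose. Keyless authentication over noisy channels has been studied by Jiang \cite{Jiang}, by Gungor and Koksal \cite{GK}, and by Tu and Lai \cite{TL}. In particular, \cite{TL} shows that the Shannon capacity is achievable whenever the adversary cannot simulate the legitimate channel, and gives bounds on the best exponent of the attack probability. For Gaussian channels, Graves et al.\ \cite{GBKKY} start from a generic code and modify its encoder. All of these results choose, or change, what Alice transmits.

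In this paper, we follow up on the feature that sets Ostrev's argument apart, which is that it does not care what the code is. Suppose the transmitter cannot be changed, and all we know about its code is that it corrects the errors of Alice's channel. How secure can Bob make the link? The bound $h(q)-h(p)$ leaves a wide range open. For $p=0.1$ and $q=0.15$ it is about $0.14$, while Alice's code may have any rate up to $C=1-h(p)\approx 0.53$.

We answer the question for all $0<p<q\leq 1/2$ and $0<R<C$. Among sequences of codes of rate $R$ with vanishing decoding error, the smallest exponent of the false acceptance probability, with the best receiver for each code, is
\begin{align*}
E_{lin}(R)&=\Big(1-\frac RC\Big)D(p\|q) &&\text{for linear codes,}\\
E_{all}(R)&=D\big(\min\{h^{-1}(R+h(p)),\,q\}\,\big\|\,q\big) &&\text{for arbitrary codes.}
\end{align*}
The second formula is elementary, and shows that $h(q)-h(p)$ is the exact threshold for exponential security with arbitrary codes. The first is our main result. It says that every reliable linear code of length $n$ and dimension $k$ authenticates, to first order in the exponent, at least as well as a code that spends $k/C$ symbols on the message and the remaining $n-k/C$ on a known test pattern. Bob only has to count the errors that his decoder has corrected, and he does not need to know $q$. We obtain this from an explicit bound that holds at every block length.

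The proof compares the R\'enyi entropy of order $\alpha$ of a noisy codeword with its Shannon entropy at a lower noise level. The closest earlier results compare with an erasure channel. Samorodnitsky \cite{Sam} proved a sharp inequality of that kind for integer $\alpha\geq2$, Abawonse, H\k{a}z\l{}a and O'Donnell \cite{AHO} extended it to real $\alpha\geq2$, and Pathegama and Barg \cite{PB} applied Samorodnitsky's inequalities to the smoothing of codes. We use this method for large $\alpha$, which corresponds to a very noisy Eve. The case where Eve's channel is almost as good as Alice's corresponds to $\alpha$ close to 1, and there the erasure inequality that we would need is false. Hassani, Kudekar, Mondelli and Urbanke \cite{HKMU} have recently given sharp erasure bounds for linear codes at all orders, but in this range their bound in the relevant direction is calibrated to long repetition codes. We instead compare two binary symmetric channels directly.

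One step may be of separate interest: for every binary linear code, the fraction of capacity $I(X;Y)/(1-h(p))$ attained by a uniform codeword is nondecreasing in $p\in(0,1/2)$. The results of Erez, Ordentlich and Shamai \cite{EOS} give this comparison between two noise levels $p<r$ provided that $(1-2r)^2\leq 1-h(p)$. We need it for levels that are arbitrarily close.

Three other works are related. The noiseless analogue of our bound is the familiar fact, going back to Odlyzko \cite{Odl}, that Bernoulli noise falls in a given affine subspace of codimension $n-k$ with probability at most $(1-q)^{n-k}$. Lechner and Pacher \cite{LP} estimate the noise level from the syndrome of a linear code, without an adversary. Wu \cite{Wu} shows that time sharing is extremal among linear schemes in a different problem, that of lossy compression.

Section \ref{sec:Prelim} fixes notation, and Section \ref{sec:Model} recalls the channel model and its security definition. Section \ref{sec:Main} states and proves the results for linear codes. Section \ref{sec:Ext} treats nonlinear codes, adversaries with feedback, and efficiency, and Section \ref{sec:Concl} lists some open questions.

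\section{Preliminaries}\label{sec:Prelim}

We write $\log$ for the logarithm to base 2, $h$ for the binary entropy function, $h^{-1}$ for its inverse with values in $[0,1/2]$, and
\[ D(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}. \]
Words in $\{0,1\}^n$ are added modulo 2, $|y|$ is the Hamming weight of $y$, and $e_i$ is the $i$-th unit vector. By $U_p$ we denote a vector of $n$ independent $Bernoulli(p)$ bits, independent of everything else. For Alice's crossover probability $p\in(0,1/2)$ we put
\[ C=1-h(p),\qquad \beta=\log\frac{1-p}{p}. \]
Each word of weight at most $np+w$ has probability at least $2^{-nh(p)-\beta w}$ under $U_p$, so
\begin{equation}\label{eq:Ball}
\#\{y:|y|\leq np+w\}\leq 2^{nh(p)+\beta w}.
\end{equation}

For $\alpha>1$, the R\'enyi entropy of a random variable $Y$ is $H_\alpha(Y)=\frac{1}{1-\alpha}\log\sum_y \Pr(Y=y)^\alpha$, and $h_\alpha(q)$ is the R\'enyi entropy of a $Bernoulli(q)$ bit. Throughout the paper,
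\[ \lambda=1-1/\alpha. \]
By H\"older's inequality, for every set $\Omega$,
\begin{equation}\label{eq:Holder}
\Pr(Y\in\Omega)\leq |\Omega|^{\lambda}\,2^{-\lambda H_\alpha(Y)}.
\end{equation}
Given $0<p<q<1/2$, we call $\alpha=\log\frac{1-p}{p}\big/\log\frac{1-q}{q}>1$ the order \emph{matched} to $(p,q)$. For this order, $(p,1-p)$ is proportional to $(q^\alpha,(1-q)^\alpha)$, and substitution gives
\begin{equation}\label{eq:Matched}
\lambda\,\big(h_\alpha(q)-h(p)\big)=D(p\|q).
\end{equation}

\begin{definition}
Let $L\subseteq\{0,1\}^n$ be a linear code and let $X$ be uniform on $L$. The entropy deficits of $L$ are
\[ \Delta(p)=n-H(X+U_p),\qquad \Delta_\alpha(q)=n-H_\alpha(X+U_q). \]
\end{definition}
Note that
\begin{equation}\label{eq:Deficit}
\Delta(p)=n(1-h(p))-I(X;X+U_p).
\end{equation}

The deficit of a single bit with bias $x$, measured in nats, is
\[ \Phi(x)=\Big(1-h\Big(\frac{1-x}{2}\Big)\Big)\ln 2=\sum_{j\geq1}\frac{x^{2j}}{2j(2j-1)}. \]
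It satisfies $\Phi'(x)=\artanh x$ and $\Phi(\tanh t)=t\tanh t-\ln\cosh t$.

Finally, for $x>0$ we let
\[ \sigma(x)=\frac{x}{\sinh x},\qquad \ell(x)=\coth x-\frac1x=\sum_{j\geq1}\frac{2x}{x^2+\pi^2j^2}. \]
Then $\sigma'=-\sigma\ell$, the function $\sigma$ decreases from 1 to 0, and $\sigma(2x)=\sigma(x)/\cosh x$. The series shows that $x\ell(x)$ is increasing and that $\ell(x)/x$ is decreasing. The latter implies $\ell(x+y)\leq\ell(x)+\ell(y)$.

\section{The channel model and its security}\label{sec:Model}

We use the resource $\mathcal N^n_{p,q}$ of \cite{Ostrev}, which carries one block. If Alice enters $x$, then Bob receives $x+U_p$ and Eve learns $x$. If instead Eve enters $z$, then Bob receives $z+U_q$. Eve knows the code and Bob's rule, and there is no key.

Alice encodes her messages as distinct codewords. Bob applies a possibly randomized rule that returns a message or the rejection symbol $\bot$. We write $p_{de}$ for the maximum over messages of the probability that Bob fails to return Alice's message, and $p_{fa}$ for the maximum over $z$ of the probability that he does not reject Eve's input $z$. These two numbers determine the composable security of the protocol. By \cite[Proposition 4]{Ostrev}, a protocol for $k$-bit messages constructs the ideal authenticated channel $\mathcal A^k$ from $\mathcal N^n_{p,q}$, in the sense of Abstract Cryptography, within any error greater than $\max(p_{de},p_{fa})$.

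By a \emph{decoder with error $\epsilon$} we mean an ordinary decoder that recovers each codeword $x$ from $x+U_p$ with probability at least $1-\epsilon$. A sequence of codes is \emph{reliable} if it has decoders with error tending to zero. Any decoder can be turned into a rule for Bob as follows.

\begin{definition}
The distance check with tolerance $w\geq0$ is the rule: ``On input $y$, run the decoder. If it returns a codeword $\hat x$ with $|y+\hat x|\leq np+w$, output the corresponding message. Otherwise output $\bot$.''
\end{definition}

By Hoeffding's inequality, the distance check applied to a decoder with error $\epsilon$ has
\begin{equation}\label{eq:pde}
p_{de}\leq\epsilon+e^{-2w^2/n}.
\end{equation}

\section{Authentication from a reliable linear code}\label{sec:Main}

Our main result is the following bound.

\begin{theorem}\label{thm:Main}
Let $0<p<q\leq1/2$. Let $L$ be any binary linear code of length $n$ and dimension $k$, with any decoder of error $\epsilon\leq1/2$. Then the distance check with tolerance $w$ has $p_{de}\leq\epsilon+e^{-2w^2/n}$ and
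\[ \log p_{fa}\leq-\Big(n-\frac kC\Big)D(p\|q)+\beta\,(w+2\sqrt n)+2 . \]
\end{theorem}

The leading term is optimal. This remains so when the rate tends to capacity.

\begin{theorem}\label{thm:Sharp}
Let $0<p<q\leq1/2$, let $k_n$ be positive integers, and put $m_n=n-k_n/C$.
\begin{enumerate}
\item For every reliable sequence of linear codes of length $n$ and dimension $k_n$, we have $m_n/\sqrt n\to\infty$, and the distance check with tolerance $w_n=(m_n\sqrt n)^{1/2}$ achieves
\[ p_{de}\to0,\qquad p_{fa}\leq2^{-(1-o(1))\,m_nD(p\|q)}. \]
\item Whenever $m_n/\sqrt n\to\infty$, there is a reliable sequence of linear codes of these dimensions for which every rule of Bob with $p_{de}\leq1/2$ has
\[ p_{fa}\geq2^{-(1+o(1))\,m_nD(p\|q)}. \]
\end{enumerate}
\end{theorem}

The reason that linearity helps is simple. The set of words close to $L$ is invariant under adding codewords, so Eve's chance of hitting it does not change if a uniformly random codeword is added to her input. We may therefore compare the size of this set with the entropy of $X+U_q$, where the counting argument of \cite{Ostrev} compares it with the entropy of $U_q$. The work lies in bounding the larger entropy sharply.

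\begin{theorem}\label{thm:Compare}
Let $\alpha>1$ and $p,q\in(0,1/2)$ satisfy $h(p)\leq h_\alpha(q)$. Then, for every binary linear code,
\[ \frac{\Delta_\alpha(q)}{1-h_\alpha(q)}\leq\frac{\Delta(p)}{1-h(p)}. \]
\end{theorem}

Equality holds for the codes $\{0,1\}^k\times\{0\}^{n-k}$. We split the proof into a step that changes only the noise level and a step that changes the order.

\begin{proposition}\label{prop:Noise}
For every binary linear code, $\Delta(p)/(1-h(p))$ is nonincreasing in $p\in(0,1/2)$. Equivalently, $I(X;X+U_p)/(1-h(p))$ is nondecreasing.
\end{proposition}

\begin{proposition}\label{prop:Order}
Let $\alpha>1$ and $q,r\in(0,1/2)$ satisfy $h(r)=h_\alpha(q)$. Then $\Delta_\alpha(q)\leq\Delta(r)$ for every binary linear code.
\end{proposition}

Theorem \ref{thm:Compare} follows by taking $r=h^{-1}(h_\alpha(q))\geq p$ and applying the two propositions in turn. We deduce Theorem \ref{thm:Main} from it in Subsection \ref{sub:FA}, prove the propositions in Subsections \ref{sub:Noise}--\ref{sub:Large}, and prove Theorem \ref{thm:Sharp} in Subsection \ref{sub:Sharp}.

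\subsection{From entropy to false acceptance}\label{sub:FA}

The decoder enters the bound on $p_{fa}$ only through the next lemma.

\begin{lemma}\label{lem:Equivocation}
If a linear code has a decoder with error at most $1/2$, then $H(X|X+U_p)\leq2+2\beta\sqrt n$.
\end{lemma}

\begin{proof}
When the noise is $u$, the posterior probability of the transmitted codeword is $2^{-\iota(u)}$, where
\[ \iota(u)=\log\frac{\Pr(U_p\in u+L)}{\Pr(U_p=u)}. \]
Thus $H(X|X+U_p)=\E\,\iota(U_p)$. Flipping one bit of $u$ changes the numerator and the denominator by factors between $2^{-\beta}$ and $2^\beta$, so it changes $\iota$ by at most $2\beta$. By the Efron--Stein inequality, the variance of $\iota(U_p)$ is at most $np(1-p)(2\beta)^2\leq n\beta^2$.

Conditioning on the received word shows that the probability of decoding correctly to a codeword of posterior probability below $1/4$ is at most $1/4$. Hence $\Pr(\iota(U_p)\leq2)\geq1/4$, and Chebyshev's inequality gives $\E\,\iota(U_p)-2\leq2\beta\sqrt n$.
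\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
The bound on $p_{de}$ is \eqref{eq:pde}. Bob rejects every word outside
\[ \Omega=L+\{y:|y|\leq np+w\}, \]
and $\log|\Omega|\leq k+nh(p)+\beta w$ by \eqref{eq:Ball}. If $q=1/2$, then $p_{fa}\leq|\Omega|2^{-n}$ and $D(p\|q)=C$, so we are done.

Otherwise, let $\alpha$ be matched to $(p,q)$. Since $\Omega+L=\Omega$, for every $z$ we have
\[ \Pr(z+U_q\in\Omega)=\Pr(X+U_q\in z+\Omega). \]
Put $\delta=H(X|X+U_p)$, so that $\Delta(p)=nC-k+\delta$ by \eqref{eq:Deficit}. Then \eqref{eq:Holder} gives
\[ \log p_{fa}\leq\lambda\big(k-nC+\beta w+\Delta_\alpha(q)\big)=\lambda\big(\Delta_\alpha(q)-\Delta(p)\big)+\lambda(\delta+\beta w). \]
By \eqref{eq:Matched} we have $h_\alpha(q)>h(p)$, so Theorem \ref{thm:Compare} applies and yields
\[ \lambda\big(\Delta_\alpha(q)-\Delta(p)\big)\leq-\lambda\big(h_\alpha(q)-h(p)\big)\frac{\Delta(p)}{C}\leq-D(p\|q)\Big(n-\frac kC\Big). \]
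Lemma \ref{lem:Equivocation} and $\lambda<1$ finish the proof.
\end{proof}

\subsection{Changing the noise level}\label{sub:Noise}

Here we prove Proposition \ref{prop:Noise}. A sum of independent noisy codewords is a noisier codeword. This lets us control the derivative of the deficit at all higher noise levels by the quantities that determine it at the present level.

Write $a=1-2p\in(0,1)$, $Y=X+U_p$, $F(a)=\Delta(p)\ln2$, and
\[ J(x)=x\Phi'(x)=\sum_{j\geq1}\frac{x^{2j}}{2j-1}. \]
Let $Y_{-i}$ be $Y$ with coordinate $i$ omitted, and define the random variable
\[ u_i(a)=\E\big[(-1)^{X_i}\,\big|\,Y_{-i}\big]. \]
Suppose for a moment that the noise on coordinate $i$ has its own bias $a_i$. In the decomposition $H(Y)=H(Y_{-i})+H(Y_i|Y_{-i})$, only the second term depends on $a_i$, and in nats it equals $\ln2-\E\,\Phi(a_iu_i)$. Adding the partial derivatives gives the GEXIT formula \cite{MMRU}
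\begin{equation}\label{eq:Derivative}
aF'(a)=\sum_{i=1}^n\E\,J\big(a\,u_i(a)\big).
\end{equation}

Fix $a$, and put $x_i=a|u_i(a)|\in[0,a]$. Let $K\geq1$ be an integer and $c\in[a,1]$. Take $K$ independent copies $(X^{(l)},Y^{(l)})$ of $(X,Y)$, add the words $Y^{(l)}$, and add further independent noise of bias $c$. By linearity, $\bar X=\sum_lX^{(l)}$ is uniform on $L$, and the result is $\bar X$ observed through noise of bias $ca^K$. Given all the $Y^{(l)}_{-i}$ and the further noise, the conditional mean of $(-1)^{\bar X_i}$ is a product of $K$ independent copies of $u_i(a)$. The variable $u_i(ca^K)$ is a conditional expectation of this product. Two applications of Jensen's inequality give
\[ \E\,u_i(ca^K)^{2j}\leq\big(\E\,u_i(a)^{2j}\big)^K\leq\E\,u_i(a)^{2jK}\qquad(j\geq1). \]
The coefficients of $J$ are nonnegative, so \eqref{eq:Derivative} at the point $ca^K$ implies $ca^KF'(ca^K)\leq\sum_i\E\,J(c\,x_i^K)$. Integrating against $dc/c$ over $[a,1]$, we get
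\[ F(a^K)-F(a^{K+1})\leq\sum_i\E\big[\Phi(x_i^K)-\Phi(a\,x_i^K)\big]. \]
Now sum over $K\geq1$. Since $F(a^K)\to0$,
\[ F(a)\leq\sum_i\E\,\Lambda(x_i),\qquad\text{where}\quad \Lambda(x)=\sum_{j\geq1}\frac{1-a^{2j}}{2j(2j-1)}\cdot\frac{x^{2j}}{1-x^{2j}}. \]
Observe that $\Lambda(a)=\Phi(a)$. Moreover, $\Lambda/J$ is nondecreasing on $(0,1)$, because
\[ (x^{-2}-1)\Lambda(x)=\sum_{j\geq1}\frac{1-a^{2j}}{2j(2j-1)}\cdot\frac{1}{1+x^{-2}+\dots+x^{-2(j-1)}} \]
is nondecreasing, while $(x^{-2}-1)J(x)=\sigma(2\artanh x)$ is positive and decreasing. Since $x_i\leq a$, we conclude that
\[ F(a)\leq\frac{\Phi(a)}{J(a)}\sum_i\E\,J(x_i)=\frac{\Phi(a)}{\Phi'(a)}\,F'(a). \]
Thus $F/\Phi$ is nondecreasing in $a$. This is the first assertion of Proposition \ref{prop:Noise}, and the second is equivalent to it by \eqref{eq:Deficit}. \qed

\subsection{Changing the order when $1<\alpha\leq2$}\label{sub:Small}

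In this range $0<\lambda\leq1/2$. We will write $2^{\Delta_\alpha(q)}$ as a power mean over the noise $U_q$, and replace it, one coordinate at a time, by a geometric mean over the noise $U_r$. The function being averaged is allowed to change at each step. We begin with the calculus inequality on which this rests.

\begin{lemma}\label{lem:Hyperbolic}
Let $0<\lambda\leq1/2$ and $0<B\leq t$. Put $s=\lambda t$, $\theta=t-s$, $\eta=\lambda B$, and define $P$ and $Z>0$ by
\[ P=\frac{\sinh\theta\sinh s}{\cosh t},\qquad \cosh Z=\cosh t\,\Big(\frac{\cosh\eta}{\cosh s}\Big)^{1/\lambda}. \]
Then
\[ B\Big(\tanh\eta+\frac{P}{\sinh\eta\cosh\eta}\Big)\leq Z\tanh Z. \]
\end{lemma}

\begin{proof}
Fix $\lambda$ and $B$, and let $t$ increase from $B$. We have
\begin{equation}\label{eq:TanhDiff}
\frac{d}{dt}\ln\cosh Z=\tanh t-\tanh s=\frac{\sinh\theta}{\cosh t\cosh s}=\frac{P}{\sinh s\cosh s}>0.
\end{equation}
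At $t=B$ we have $\eta=s$ and $Z=t$. Hence $Z$ is well defined for $t\geq B$, and by the identities in \eqref{eq:TanhDiff} both sides of the claim equal $t\tanh t$ at $t=B$. It suffices to compare their derivatives.

The derivative of $Z\tanh Z$ with respect to $\ln\cosh Z$ is $1+\sigma(2Z)$. The derivative of the left side with respect to $t$ is $\sigma(2\eta)P'/\lambda$, where
\begin{equation}\label{eq:Pprime}
P'=\frac{\lambda\sinh\theta\cosh\theta+(1-\lambda)\sinh s\cosh s}{\cosh^2t}.
\end{equation}
Dividing by \eqref{eq:TanhDiff} and using $(1-\lambda)/\lambda=\theta/s$, we see that we must show
\begin{equation}\label{eq:Goal}
\frac{1+\sigma(2Z)}{\sigma(2\eta)}\geq\Gamma:=\frac{\cosh\theta\cosh s}{\cosh t}+\frac{\cosh^2s}{\cosh t}\cdot\frac{\sigma(\theta)}{\sigma(s)}.
\end{equation}

First we remove $\eta$. Let $\kappa=\sigma(t)\cosh^2s/\cosh t$. Since $t\geq2s$, we have $\kappa\leq1$. From $\eta\leq s$ and $1/\lambda\geq2$ we get $Z\leq t$ and $\cosh Z\leq\cosh t\cosh^2\eta/\cosh^2s$. Hence $\sigma(2Z)=\sigma(Z)/\cosh Z\geq\kappa/\cosh^2\eta$. Also $1/\sigma(2\eta)\geq\cosh\eta$. The left side of \eqref{eq:Goal} is therefore at least
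\[ \cosh\eta+\frac{\kappa}{\cosh\eta}\geq1+\kappa. \]

It remains to check that $1+\kappa\geq\Gamma$. We have
\[ (1+\kappa-\Gamma)\frac{\cosh t}{\cosh^2s}=\frac{\sinh\theta\sinh s}{\cosh^2s}+\sigma(\theta+s)-\frac{\sigma(\theta)}{\sigma(s)}=:\varphi(\theta). \]
We show that $\varphi(\theta)\geq0$ for every fixed $s>0$ and all $\theta\geq s$. At the endpoint, $\varphi(s)=(s\coth s-1)/\cosh^2s\geq0$. For $\theta\geq s$,
\begin{align*}
\varphi'(\theta)&=\frac{\cosh\theta\sinh s}{\cosh^2s}-\sigma(\theta+s)\ell(\theta+s)+\frac{\sigma(\theta)\ell(\theta)}{\sigma(s)}\\
&\geq\tanh s-\sigma(\theta)\big(\ell(\theta+s)-\ell(\theta)\big)\\
&\geq\tanh s-\ell(s)=\frac{1-\sigma(2s)}{s}\geq0. \qedhere
\end{align*}
\end{proof}

Next comes the replacement step for one coordinate.

\begin{lemma}\label{lem:TwoPoint}
Let $1<\alpha\leq2$ and $q,r\in(0,1/2)$ satisfy $h(r)=h_\alpha(q)$. For all $g_0,g_1>0$ there are $\tilde g_0,\tilde g_1>0$ with $\tilde g_0+\tilde g_1=g_0+g_1$ and
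\[ \big((1-q)g_j^\lambda+q\,g_{1-j}^\lambda\big)^{1/\lambda}\leq\tilde g_j^{\,1-r}\,\tilde g_{1-j}^{\,r}\qquad(j=0,1). \]
\end{lemma}

\begin{proof}
Put $b=1-2q$ and $c=1-2r$. If $g_0=g_1$, take $\tilde g=g$. Otherwise, by scaling and symmetry, we may assume $(g_0,g_1)=(e^t,e^{-t})/\cosh t$ with $t>0$. We look for $\tilde g$ of the same form, with a parameter $\tau$ in place of $t$.

Define $B=B(t)\in(0,t)$ by $\tanh\lambda B=b\tanh\lambda t$, and let $s,\eta,P$ and $Z=Z(t)$ be as in Lemma \ref{lem:Hyperbolic}. Because $\cosh s\pm b\sinh s=e^{\pm\eta}\cosh s/\cosh\eta$, the natural logarithms of the two left sides are $\pm B-\ln\cosh Z$. Those of the right sides are $\pm c\tau-\ln\cosh\tau$. So we need $\tau$ such that
\begin{equation}\label{eq:Need}
\ln\cosh\tau+|B-c\tau|\leq\ln\cosh Z.
\end{equation}

We now study $B$ and $Z$ as functions of $t$, with $b$ fixed. Differentiating their definitions gives $B'=\sinh\eta\cosh\eta/(\sinh s\cosh s)>0$ and
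\[ Z'\tanh Z=\tanh t-\tanh s+B'\tanh\eta=B'\Big(\tanh\eta+\frac{P}{\sinh\eta\cosh\eta}\Big). \]
In particular $Z$ is increasing, and $Z\to0$ as $t\to0$. By Lemma \ref{lem:Hyperbolic},
\begin{equation}\label{eq:Ratio}
BZ'\leq B'Z,
\end{equation}
so $B/Z$ is nondecreasing.

By H\"older's inequality, the maximum of $((1-q)g_0^\lambda+qg_1^\lambda)^{1/\lambda}$ subject to $g_0+g_1=2$ is $2^{1-h_\alpha(q)}=e^{\Phi(c)}$. It is attained when $(g_0,g_1)$ is proportional to $((1-q)^\alpha,q^\alpha)$. That is,
\begin{equation}\label{eq:Max}
B-\ln\cosh Z\leq\Phi(c)\quad\text{for all }t>0,
\end{equation}
with equality at $t_1=\alpha\artanh b$. At $t_1$ we thus have $B'=Z'\tanh Z$, and \eqref{eq:Ratio} becomes $B\leq Z\tanh Z$. It follows that $\Phi(c)\leq\Phi(\tanh Z(t_1))$, so $Z(t_1)\geq\tau_0:=\artanh c$.

Consequently there is $t_0>0$ with $Z(t_0)=\tau_0$. At this point, \eqref{eq:Max} gives $B(t_0)\leq\Phi(c)+\ln\cosh\tau_0=c\tau_0$. Since $B/Z$ is nondecreasing, $B\leq cZ$ for all $t\leq t_0$.

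We can now choose $\tau$. If $B\leq cZ$, then $\tau=B/c$ satisfies \eqref{eq:Need}. If $B>cZ$, then $t>t_0$, and so $B>c\tau_0$. With $\tau=\tau_0$, the left side of \eqref{eq:Need} equals $B-\Phi(c)$, and \eqref{eq:Need} follows from \eqref{eq:Max}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Order} for $1<\alpha\leq2$]
For positive functions $g$ on $\{0,1\}^n$, define
\begin{align*}
(M_ig)(y)&=\big((1-q)g(y)^\lambda+q\,g(y+e_i)^\lambda\big)^{1/\lambda},\\
(G_ig)(y)&=g(y)^{1-r}g(y+e_i)^r.
\end{align*}
These operators preserve pointwise inequalities. H\"older's inequality with exponents $1/(1-r)$ and $1/r$ gives $M_jG_ig\leq G_iM_jg$ for $i\neq j$. This exchange plays the part that Minkowski's inequality plays in the usual tensorization of hypercontractivity.

Call $g$ \emph{admissible} if it is positive, is constant on each coset of $L$, and has average 1 over $\{0,1\}^n$. For every admissible $g$ and every $i$, there is an admissible $\tilde g$ with $M_ig\leq G_i\tilde g$. Indeed, if $e_i\in L$ we take $\tilde g=g$. Otherwise, adding $e_i$ groups the cosets into pairs, and we apply Lemma \ref{lem:TwoPoint} to each pair. Thus
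\[ M_1\cdots M_ng\leq M_1\cdots M_{n-1}G_n\tilde g\leq G_nM_1\cdots M_{n-1}\tilde g. \]
After $n$ such steps we have an admissible $g^*$ with $M_1\cdots M_ng\leq G_n\cdots G_1g^*$. Evaluate this at $y=0$. Since $g$ and $g^*$ are constant on cosets, we obtain
\[ \frac1\lambda\log\E\,g(X+U_q)^\lambda\leq\E\log g^*(X+U_r)\leq\Delta(r). \]
The last step is Gibbs' inequality for the probability distribution $2^{-n}g^*$. Finally, choose $g(y)$ proportional to $\Pr(X+U_q=y)^\alpha$ and normalized to be admissible. For this $g$ the left side equals $\Delta_\alpha(q)$.
\end{proof}

\subsection{Changing the order when $\alpha>2$}\label{sub:Large}

Let $\gamma=1-h_\alpha(q)=1-h(r)$, and let $A\subseteq\{1,\dots,n\}$ contain each index independently with probability $\gamma$. With norms and conditional expectations taken under the uniform measure, every nonnegative, nonzero function $f$ on $\{0,1\}^n$ satisfies
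\begin{equation}\label{eq:Sam}
\log\|T_qf\|_\alpha\leq\E_A\log\|\E(f|y_A)\|_\alpha,\qquad\text{where }(T_qf)(y)=\E f(y+U_q).
\end{equation}
This is due to Samorodnitsky \cite{Sam} for integer $\alpha\geq2$, and to Abawonse, H\k{a}z\l{}a and O'Donnell \cite{AHO} for real $\alpha\geq2$.

For completeness we include a proof, since the computations above make it short. For $n=1$, take $f=(1+x,1-x)$ with $0\leq x\leq1$ and let $\psi(x)=\ln\|f\|_\alpha^\alpha$. With $b=1-2q$, the claim is $\psi(bx)\leq\gamma\psi(x)$, and $\gamma=\psi(b)/\psi(1)$. It suffices to show that $x\psi'(x)/\psi(x)$ is nonincreasing, for then $\psi(bx)/\psi(x)$ is nondecreasing. Put $x=\tanh\theta$, $t=\alpha\theta$ and $s=(\alpha-1)\theta$. Then $\psi=\ln\cosh t-\alpha\ln\cosh\theta$ and $x\psi'(x)=\alpha P$, with $P=\sinh\theta\sinh s/\cosh t$ as before. The identity \eqref{eq:Pprime} holds for every $\lambda\in(0,1)$, and gives
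\[ \frac{d(\alpha P)/d\theta}{d\psi/d\theta}=\frac{1+\sigma(2s)/\sigma(2\theta)}{1+\tanh\theta\tanh s}. \]
This is nonincreasing in $\theta$, because $s\geq\theta$ and the logarithmic derivative of $\sigma(2s)/\sigma(2\theta)$ is $(2\theta\ell(2\theta)-2s\ell(2s))/\theta\leq0$. Both $P$ and $\psi$ vanish at $\theta=0$, so $P/\psi$ is nonincreasing too, and the case $n=1$ follows. For general $n$ we argue as in \cite{Sam}. Apply the case $n=1$ along coordinate $i$ and then H\"older's inequality. This bounds the norm after noise on that coordinate by $\|f\|_\alpha^\gamma\|\E(f|y_{-i})\|_\alpha^{1-\gamma}$. Noise and averaging operators commute, so iterating over $i$ gives \eqref{eq:Sam}.

\begin{proof}[Proof of Proposition \ref{prop:Order} for $\alpha>2$]
Apply \eqref{eq:Sam} to $f(y)=2^n\Pr(X=y)$. For each fixed $A$, the restriction $X_A$ is uniform on a subspace, so its R\'enyi and Shannon entropies agree. Hence
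\[ \Delta_\alpha(q)\leq n\gamma-\E_AH(X_A). \]
Here $\E_AH(X_A)$ is the mutual information across the erasure channel of capacity $\gamma$. It is classical that, for every input distribution on $\{0,1\}^n$, this is at least the mutual information across the binary symmetric channel of the same capacity; see \cite[Section I]{EOS}. So $\Delta_\alpha(q)\leq n\gamma-I(X;X+U_r)=\Delta(r)$.
\end{proof}

This route is closed for orders near 1. For $L=\{00,11\}$ and $q=0.11$, as $\alpha\to1$ the deficit $\Delta_\alpha(q)$ tends to about $0.29$, while $n\gamma-\E_AH(X_A)=\gamma^2$ tends to about $0.25$.

\subsection{The exponent cannot be improved}\label{sub:Sharp}

Our lower bounds on $p_{fa}$ use the standard change of measure from channel coding converses \cite{PPV}. Write $W(y|x)=\Pr(x+U_p=y)$.

\begin{lemma}\label{lem:Converse}
Suppose Bob's rule has $p_{de}\leq1/2$. Let $x_1,\dots,x_M$ be the codewords of $M$ distinct messages, let $Q$ be a distribution on $\{0,1\}^n$, and suppose that for each $j$ the word $Y=x_j+U_p$ satisfies
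\[ \Pr\Big(\log\frac{W(Y|x_j)}{Q(Y)}>\xi\Big)\leq\frac14. \]
Then Bob accepts a word drawn from $Q$ with probability at least $M2^{-\xi}/4$.
\end{lemma}

\begin{proof}
When $x_j$ is sent, with probability at least $1/4$ Bob returns message $j$ and $Q(Y)\geq2^{-\xi}W(Y|x_j)$. So under $Q$ he returns message $j$ with probability at least $2^{-\xi}/4$. Sum over $j$.
\end{proof}

In each application, the logarithm will be a sum of at most $n$ independent, uniformly bounded terms. By Chebyshev's inequality we may then take $\xi$ to be the largest of its means plus $O(\sqrt n)$.

\begin{proof}[Proof of Theorem \ref{thm:Sharp}]
For part 1, fix $K>0$. A noise word of weight above $np+K\sqrt n$ has probability at most $2^{-nh(p)-\beta K\sqrt n}$. So any decoder succeeds on a uniform codeword with probability at most
\[ \Pr\big(|U_p|\leq np+K\sqrt n\big)+2^{Cm_n-\beta K\sqrt n}. \]
If $m_n/\sqrt n$ were bounded above along a subsequence, we could choose $K$ so that the second term tends to zero there. By the central limit theorem, the first term has a limit below 1, which contradicts reliability. Hence $m_n/\sqrt n\to\infty$. It follows that $w_n/\sqrt n\to\infty$ and $w_n=o(m_n)$, and Theorem \ref{thm:Main} gives the claim.

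For part 2, let $n'=\lceil k_n/C+w_n\rceil$, which is at most $n$ for large $n$. There are reliable linear codes of length $n'$ and dimension $k_n$. To see this, take a uniformly random parity check matrix with $n'-k_n$ rows, and decode by looking for a unique noise word of weight at most $n'p+Cw_n/(2\beta)$ with the observed syndrome. The true noise is this light with probability tending to 1. By \eqref{eq:Ball}, another such word has the same syndrome with probability at most $2^{-Cw_n/2}$. The error of this decoder does not depend on the codeword, so we may fix a good matrix and pass to a subcode of dimension exactly $k_n$.

Append $n-n'$ zeros to each codeword. Let Eve send uniform bits in the first $n'$ positions and zeros in the rest, and let $Q$ be the distribution that Bob then receives. For every codeword, the logarithm in Lemma \ref{lem:Converse} has mean $n'C+(n-n')D(p\|q)$. Therefore
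\begin{align*}
\log p_{fa}&\geq k_n-n'C-(n-n')D(p\|q)-O(\sqrt n)\\
&\geq-m_nD(p\|q)-O(w_n). \qedhere
\end{align*}
\end{proof}

\section{Extensions}\label{sec:Ext}

We first determine what remains of the guarantee without linearity. We then show that it depends on Eve not seeing Bob's output, and finally comment on computational cost.

\subsection{Codes that are not linear}

\begin{theorem}\label{thm:All}
Let $0<p<q\leq1/2$ and $0<R<C$. Put $\rho=\min\{h^{-1}(R+h(p)),q\}$ and $E_{all}(R)=D(\rho\|q)$.
\begin{enumerate}
\item For every reliable sequence of binary codes with rates tending to $R$, the distance check with tolerance $n^{2/3}$ has $p_{de}\to0$ and $p_{fa}\leq2^{-nE_{all}(R)+o(n)}$.
\item For some such sequence, every rule with $p_{de}\leq1/2$ has $p_{fa}\geq2^{-nE_{all}(R)-o(n)}$.
\end{enumerate}
In particular, a positive exponent can be guaranteed for all reliable codes of rate $R$ if and only if $R<h(q)-h(p)$.
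\end{theorem}

\begin{proof}
Part 1 is the counting argument of \cite{Ostrev} with its exponent made explicit. By \eqref{eq:pde}, $p_{de}\to0$, and we may assume $\rho<q$. By \eqref{eq:Ball}, Bob accepts at most $2^{nh(\rho)+o(n)}$ words. If $q=1/2$, this is already the claim. Otherwise, apply \eqref{eq:Holder} to $z+U_q$ with the order matched to $(\rho,q)$, and use \eqref{eq:Matched}.

For part 2, choose $\omega\in(0,1/2)$ with $\omega(1-p)+(1-\omega)p=\rho$. The coding theorem for constant composition codes \cite{CK} provides a reliable sequence with rates tending to $h(\rho)-h(p)$ whose codewords have weight $\omega n+o(n)$. Let Eve send the zero word. The logarithm in Lemma \ref{lem:Converse} has mean $n(h(\rho)-h(p)+D(\rho\|q))+o(n)$, so $p_{fa}\geq2^{-nD(\rho\|q)-o(n)}$.

If $R\leq h(q)-h(p)$, these codes have the required rate. Otherwise $\rho=q<1/2$, and we take their union with reliable codes of rate tending to $R$ whose codewords have weight $n/2+o(n)$. The union is reliable, since the weight of the received word identifies the part that was used with probability tending to 1. Lemma \ref{lem:Converse}, applied to the first part alone, gives the same bound as before.
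\end{proof}

\subsection{Adversaries with feedback}

Suppose Eve sees each symbol that Bob receives before choosing her next input. Then Theorem \ref{thm:Main} can fail.

Let $p<q\leq2p(1-p)$. Sending one bit twice over Alice's channel is a symmetric channel of capacity $C_2=1+h(2p(1-p))-2h(p)<2C$. Take reliable linear codes for that channel with rates tending to $C_2$, and repeat each code bit twice. This gives reliable linear codes for Alice with rates tending to $C_2/2<C$.

In each pair of positions, Eve first sends a uniform bit. She then sends the bit that Bob has just received, with enough extra noise to make the total crossover probability $2p(1-p)$. Bob receives independent pairs, each distributed like the output for a uniform repeated bit from Alice. The logarithm in Lemma \ref{lem:Converse} has mean $nC_2/2$. So every rule with $p_{de}\leq1/2$ accepts with probability at least $2^{-o(n)}$.

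\subsection{Efficient encoding and decoding}

The distance check costs at most one re-encoding and one comparison of $n$ bits, and its threshold does not involve $q$. Thus Theorem \ref{thm:Main} applies to a given transmitter and decoder for all $q\in(p,1/2]$ at once.

For example, fix $R<C$ and $0<\nu<1/2$. Polar codes of rate $R$, with successive cancellation decoding and random tie breaking, run in time $O(n\log n)$ and have error $o(2^{-n^\nu})$ as $n$ grows through powers of two \cite{Arikan,AT}. With tolerance $w=n^{3/4}$, the unmodified codes have $p_{fa}\leq2^{-nE_{lin}(R)+o(n)}$. For large $n$ they therefore construct the ideal authenticated channel from $\mathcal N^n_{p,q}$ within $2^{-n^\nu}$.

\section{Conclusion and future work}\label{sec:Concl}

On the binary symmetric channel, a linear code that corrects Alice's errors also protects against an impersonator who has a noisier channel and no feedback. To first order, each symbol beyond the $k/C$ that the message requires contributes at least $D(p\|q)$ bits of security, and zero padding shows that no more can be promised. Without linearity, the guarantee of a positive exponent ends at the rate $h(q)-h(p)$.

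Several questions remain. Does the same formula hold for linear codes over larger fields, or for lattice codes in Gaussian noise? The addition of noisy codewords in Subsection \ref{sub:Noise} makes sense in any abelian group, but Lemma \ref{lem:TwoPoint} is specific to two points. What are the exact exponents of particular families, such as polar and low density parity check codes? And which linear codes retain a positive exponent when Eve has feedback?

\end{document}
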